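\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\title{Provable Learning of Rectified Gaussians\\ at Any Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of learning, in total variation distance, the law of $y=\max(x,0)$, where $x$ is an $n$-dimensional Gaussian vector with unknown mean and covariance. This is the output law of a one-layer ReLU generator. Existing efficient algorithms need a number of samples that is quadratic in the condition number of the covariance. They also restrict either the sign of the mean or how often pairs of entries are seen together. We give an algorithm that needs none of this. It reaches error $\epsilon$ from $\poly(n/\epsilon)$ samples for every mean and every positive definite covariance. The condition number enters only the running time, and only through its logarithm. To our knowledge, this is the first polynomial-time guarantee for the full model. The algorithm treats the zeros of $y$ as missing data and resembles the fill-in and update loop of provable subspace tracking. The new difficulty is that the data decide which entries are missing. We handle it with a Gaussian dither, which gives exact moment equations that are linear in the parameters. We also treat low-rank generators and more general self-censoring.
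\end{abstract}

\section{Introduction}
A rectified Gaussian is obtained by replacing the negative entries of a Gaussian vector by zero. It is the output of the simplest nonlinear generative network, $z\mapsto\max(Az+\mu,0)$ with Gaussian $z$. It is also the multivariate Tobit model without covariates \cite{amemiya}, and it describes correlated sensors that have detection limits. The learning problem is to find, from independent samples, a model of the same form that is close to the true one in total variation (TV) distance.

The problem is hardest when the data lie near a low-dimensional subspace, which is the usual situation for a generative model. Suppose that $x_3=x_1+x_2+\sigma z$, with $x_1,x_2,z$ independent standard normals and $\sigma$ tiny. All three entries are positive with constant probability. So a good model must get the variance of $x_3-x_1-x_2$ right up to a constant factor. Estimating the covariance entry by entry guarantees this only after $\poly(1/\sigma)$ samples. In three dimensions one could work with the fully observed samples instead. In high dimensions there may be no such samples, and no pattern of zeros need occur twice.

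\head{Brief review of related work.}
Let $f$ be the condition number of the covariance. Wu, Dimakis and Sanghavi \cite{wu} gave an efficient algorithm that uses $\tilde O(n^2f^2/\epsilon^2)$ samples when the mean is non-negative. Bhattacharyya et al.\ \cite{censored} obtained the same bound for general self-censoring, provided each pair of entries is seen together with constant probability. Jalal et al.\ \cite{jalal} showed that the maximum likelihood estimator needs neither assumption and pays only a factor $\log f$ in samples. We know of no polynomial-time guarantee for computing it in high dimensions. These works leave open whether every rectified Gaussian can be learned in time $\poly(n,1/\epsilon,\log f)$.

A related method is the NORST-miss algorithm of Narayanamurthy, Daneshpajooh and Vaswani \cite{norst} for subspace tracking from missing data. It fills in the missing entries by least squares (LS) against the current estimate. The resulting error is linear in the data, and its size is proportional to the current uncertainty. Hence a batch of fixed size reduces the uncertainty by a fixed factor, however small it already is, and high precision costs only logarithmically many updates. Their guarantee requires the missing sets to be small and independent of the data. Neither holds for a rectified Gaussian.

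\head{Contributions.}
(1) We answer the above question affirmatively. For any mean and any positive definite covariance, our algorithm returns a rectified Gaussian within TV distance $\epsilon$, using $\poly(n/\epsilon)$ samples and $\poly(n/\epsilon)\log(2f)$ operations. The sample size does not depend on $f$ at all. The degree of the polynomial is large, so for well-conditioned problems that meet the assumptions of \cite{wu} or \cite{censored}, their bounds are smaller.

(2) Two facts make this possible. The first is a moment identity that holds conditionally on a dithered missing pattern and is linear in the unknown parameters (Lemma \ref{lem:identity}). The second is that accuracy on the patterns that typically occur, together with coarse pairwise information, implies accuracy in TV (Lemma \ref{lem:tv}).

(3) For a rank-deficient generator, we learn the law at any small resolution $\sigma$. The sample size is free of $\sigma$ and the time is logarithmic in $1/\sigma$. We also remove the condition number from the sample complexity in the self-censoring model of \cite{censored}, when the censoring sets are finite unions of intervals.

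\head{Organization.}
Sec.~\ref{sec:algo} gives the algorithm and its guarantees. Sec.~\ref{sec:prior} compares them with earlier results. Sec.~\ref{sec:general} treats general self-censoring, and Sec.~\ref{sec:conc} concludes. The proofs are in the appendices.

\subsection{Notation}
We use $'$ for transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. A dot denotes the derivative of a scalar function. For $\Omega\subseteq\{1,\dots,n\}$, the matrix $I_\Omega$ consists of the columns $e_i$, $i\in\Omega$, of the identity. We write $v_\Omega:=I_\Omega'v$ for a vector and $A_\Omega:=I_\Omega'AI_\Omega$ for a matrix. A parameter is a pair $\theta=(\mu,\Sigma)$ with $\Sigma$ symmetric. Parameters form a Euclidean space of dimension $k:=n(n+3)/2\le2n^2$, with $\|\theta\|^2=\|\mu\|^2+\|\Sigma\|_F^2$. The letters $C,c$ denote positive numerical constants whose values may change from line to line.

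\subsection{Problem Statement}
We observe
\begin{equation}\label{eq:model}
y_t=\max(x_t,0),\qquad x_t\overset{\text{i.i.d.}}{\sim}\mathcal N(\mu^*,\Sigma^*),\qquad t=1,\dots,N,
\end{equation}
where the maximum is entrywise. Equivalently, entry $i$ is revealed when it falls in $S_i:=(0,\infty)$, and is missing otherwise. Let $P_\theta$ be the law of one observation under $\theta$. The goal is to output $\hat\theta$ with $\TV(P_{\hat\theta},P_{\theta^*})\le\epsilon$.

Let $1/\kappa$ be the smallest eigenvalue of the correlation matrix of $x_t$, so that $1\le\kappa\le f$. The algorithm is not given $\kappa$. Running time counts arithmetic operations on real numbers. Standard matrix factorizations, Gaussian sampling, and normal probabilities and quantiles in dimension at most two are treated as polynomial-time primitives.

\subsection{Identifiability}
The parameters themselves cannot always be estimated from polynomially many samples. An entry with a very negative mean is almost never seen \cite{wu}. Two entries may each be seen often but almost never together. This is why the error is measured between observed laws. With this loss, our only assumption is $\Sigma^*\succ0$, and we relax even that in Sec.~\ref{sec:lowrank}.

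\section{The dithered fill-in algorithm and guarantees}\label{sec:algo}
\subsection{The algorithm}
A coarse initialization is followed by a loop that maintains an ellipsoid containing $\theta^*$. Each pass fills in the data using the current ellipsoid, tests a few candidate parameters, and shrinks the ellipsoid. The loop is summarized in Algorithm \ref{algo}.

\head{Algorithm parameters:}
Let $\epsilon,\delta\in(0,1/2)$ and let $c_0$ be a small enough numerical constant. Set
\begin{equation}\label{eq:params}
\eta:=c_0\min\Big\{\frac1{n^5},\ \frac{\epsilon^2}{m^2n^2},\ \frac1{\log(2/\delta)}\Big\},\qquad
\tau:=\eta^{26},\qquad \alpha:=\lceil\eta^{-62}\rceil .
\end{equation}
Here $m=1$; larger $m$ is used only in Sec.~\ref{sec:general}. We use four batches of $\alpha$ samples each.

\head{Initialization:}
Let $q_0:=\epsilon/(16n)$. Discard each coordinate that is positive in less than a $2q_0$ fraction of the first batch. In the output, such a coordinate is an independent Gaussian that is positive with probability $q_0$. From here on, $n$ and $k$ refer to the remaining coordinates. If there are none, we are done.

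Let $z_q$ be the upper $q$-quantile of $\mathcal N(0,1)$. For each $i$, find $\hat\mu_i,\hat\sigma_i$ such that $\hat\mu_i+\hat\sigma_iz_q$ equals the empirical upper $q$-quantile of the second batch, for $q=q_0/2$ and $q=q_0/4$. Standardize by replacing coordinate $x_i$ with $(x_i-\hat\mu_i)/\hat\sigma_i$, and transform $S_i$ and $\theta^*$ accordingly. This change of variables is undone at the end.

\head{Dithering:}
Let $T_i:=\{u:[u-\sqrt\eta,u+\sqrt\eta]\subseteq S_i\}$. For each sample $x$, draw an independent $g\sim\mathcal N(0,I)$ and define
\[
w:=x+\eta g,\qquad \Omega:=\{i:w_i\in T_i\}.
\]
We call $\Omega$ the pattern of the sample. Suppose that $\max_i|g_i|\le\eta^{-1/2}$, which will hold for all samples with high probability. Then $w_i\in T_i$ implies $x_i\in S_i$. So the algorithm obtains $\Omega$ and $x_\Omega$ by examining only the revealed entries. It also knows all of $g$.

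\head{Pairwise box:}
Write $T_i=(c_i,\infty)$. For $i\ne j$, let $\hat q_{ij}$ be the frequency of $\{i,j\}\subseteq\Omega$ in the third batch. Let $\Psi_{ij}(\rho)$ be the mass of $T_i\times T_j$ under the centered bivariate normal with variances $1+\eta^2$ and covariance $\rho$. Define $\B$ by
\begin{equation}\label{eq:box}
|\mu_i|\le2\eta^{20},\quad|\Sigma_{ii}-1|\le2\eta^{20},\quad|\Sigma_{ij}|\le1+2\eta^{20},\quad|\Psi_{ij}(\Sigma_{ij})-\hat q_{ij}|\le\eta^{17}.
\end{equation}
Since $\Psi_{ij}$ is increasing, $\B$ is a product of intervals.

\head{Fill-in:}
Write the current ellipsoid as
\[
\El=\Big\{\bar\theta+2k\sum_{l=1}^kt_l\,(b_l,D_l):\ \|t\|\le1\Big\},\qquad\bar\theta=(\bar\mu,\bar\Sigma).
\]
We call the $2k$ points $\bar\theta\pm(b_l,D_l)$ its \emph{probes}. When every probe lies in $\B$ and has $\Sigma\succeq0$, set
\begin{equation}\label{eq:W}
W:=4k^2\Big(\bar\Sigma+\sum_lb_lb_l'\Big),\qquad R:=W^{1/2},\qquad L_\Omega:=R\,I_\Omega W_\Omega^{-1}I_\Omega',
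\end{equation}
with $L_\emptyset:=0$. The matrix $W$ bounds both the true covariance and the current error in the mean.

The vector $L_\Omega v$ depends only on $v_\Omega$. Among all completions $u$ of $v_\Omega$, the one that minimizes $u'W^{-1}u$ is $RL_\Omega v$. So $L_\Omega$ fills in by LS and then whitens. For $W=\hat P\hat P'+sI$ with $\hat P$ an orthonormal basis and $s\to0$, this completion is the projected LS step of \cite{norst}.

\head{Tests:}
For parameters $\theta=(\mu,\Sigma)$ and $\tilde\theta=(\tilde\mu,\tilde\Sigma)$, define
\begin{equation}\label{eq:stat}
\xi_\theta:=x-\mu-\frac{\Sigma g}{\eta},\qquad
M(\theta,\tilde\theta):=L_\Omega\Big(\xi_\theta\xi_{\tilde\theta}'-\Sigma-\frac{\Sigma\tilde\Sigma}{\eta^2}\Big)L_\Omega'.
\end{equation}
Both $L_\Omega\xi_\theta$ and $M$ can be computed from $(\Omega,x_\Omega,g)$, and $M$ is affine in each argument. The reason for this choice is that $\xi_{\theta^*}$ is independent of $w$, and therefore of the pattern. Let $\Eh$ denote the average over the fourth batch. We say that $\theta$ \emph{passes} if
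\begin{equation}\label{eq:test}
\|\Eh L_\Omega\xi_\theta\|\le\tau\qquad\text{and}\qquad\|\Eh M(\theta,\tilde\theta)\|_F\le\tau\ \text{ for every probe }\tilde\theta .
\end{equation}
These constraints are convex in $\theta$. The same batch and the same dithers are reused in every pass.

\head{Update:}
Suppose that a probe $\theta$ violates one of the constraints: the box, $\Sigma\succeq0$, or \eqref{eq:test}. We then have a linear functional $\ell$ with $\ell(\vartheta)<\ell(\theta)$ for every $\vartheta$ that satisfies this constraint. It is a signed coordinate for the box, and a subgradient in the other cases. Let $\omega:=\max_{\vartheta\in\El}\ell(\vartheta-\bar\theta)$. Since $\ell(\theta-\bar\theta)\le\omega/(2k)$, all points of $\El$ that satisfy the constraint lie in
\[
\{\vartheta\in\El:\ \ell(\vartheta-\bar\theta)\le\omega/(2k)\}.
\]
The shallow-cut formula \cite[Sec.~3.3]{gls} gives, in $\poly(k)$ operations, an ellipsoid that contains this set and has volume at most $e^{-c/k}\operatorname{vol}(\El)$. This ellipsoid replaces $\El$.

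\begin{algorithm}[t]
\caption{Dithered fill-in.}\label{algo}
\begin{algorithmic}[1]
\STATE Discard rarely seen coordinates, standardize the others, and compute $\B$ (batches 1--3).
\STATE Dither batch 4. Let $\El$ be the ball of radius $3n$ around $0$.
\LOOP
\IF{some probe is outside $\B$ or has $\Sigma\not\succeq0$}
\STATE Update $\El$ with the violated constraint.
\ELSE
\STATE Compute $W$ and the matrices $L_\Omega$ from \eqref{eq:W}.
\STATE If all probes pass \eqref{eq:test}, return the center $\bar\theta$. Otherwise update $\El$ with a violated constraint.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Main Result: any mean and any positive definite covariance}
\begin{theorem}\label{thm:main}
Consider model \eqref{eq:model} with any $\mu^*\in\R^n$ and any $\Sigma^*\succ0$. Run Algorithm \ref{algo} on
\[
N=4\alpha\le\big(n\log(2/\delta)/\epsilon\big)^C
\]
samples. Then, with probability at least $1-\delta$,
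\begin{enumerate}
\item the loop stops after at most $Cn^4\log(\kappa/\eta)$ passes, each of which takes $\alpha\poly(n)$ operations;
\item the output $\hat\theta$ has a positive definite covariance and satisfies $\TV(P_{\hat\theta},P_{\theta^*})\le\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. It has three parts. First, in the units set by $W$, the filled-in data have polynomial size however thin the ellipsoid has become. So one batch evaluates all tests accurately at every scale. This resembles the mechanism of \cite{norst}.

Second, the tests identify the parameters on the patterns that occur. The most informative test would use $\tilde\theta=\theta^*$, which is unknown. But $\theta^*$ is an affine combination of the probes with bounded coefficients. So a parameter that passes \eqref{eq:test} nearly passes this ideal test too.

Third, this accuracy must be converted to TV. The likelihood of a sample includes the conditional probability that its hidden entries are negative, so a candidate could match all patterns that occur and still create patterns that do not. The pairwise box rules this out.

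\subsection{Main Result: low-rank generators}\label{sec:lowrank}
When $\Sigma^*$ is singular, $y$ lies on a union of low-dimensional polyhedra. Because $N$ does not depend on $\kappa$, a fixed number of samples determines this law to arbitrarily fine resolution.

\begin{corollary}\label{cor:lowrank}
Let $\Sigma^*\succeq0$ have any rank, with diagonal entries in $[s_{\min}^2,s_{\max}^2]$ and $s_{\min}>0$. Let $N$ be as in Theorem \ref{thm:main}, and pick any $0<\sigma\le\delta s_{\min}/(nN)$. From $N$ samples and in $\poly(N)\log(s_{\max}/\sigma)$ operations, one can find $\hat\theta$ such that, with probability at least $1-2\delta$,
\[
\TV\big(P_{\hat\theta},\,P_{(\mu^*,\Sigma^*+\sigma^2I)}\big)\le\epsilon .
\]
\end{corollary}

For example, with $\sigma$ exponentially small, a polynomial-time algorithm returns a generator most of whose outputs are exponentially close to the support of the true one.

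\section{Detailed discussion of prior art}\label{sec:prior}

\begin{table}[t]
\centering
\caption{Guarantees for learning a rectified Gaussian to TV distance $\epsilon$, at constant failure probability.}
\label{tab}
\begin{tabular}{llll}
\toprule
Method & Samples & Time & Extra assumption\\
\midrule
Pairwise angles \cite{wu} & $\tilde O(n^2f^2/\epsilon^2)$ & $\poly(n,f,1/\epsilon)$ & $\mu^*\ge0$\\
Pairwise truncated likelihood \cite{censored} & $\tilde O(n^2f^2/\epsilon^2)$ & $\poly(n,f,1/\epsilon)$ & all pairs often seen\\
Maximum likelihood \cite{jalal} & $\tilde O(n^2\log(2f)/\epsilon^2)$ & no bound known to us & none\\
Dithered fill-in (this work) & $\poly(n/\epsilon)$ & $\poly(n/\epsilon)\log(2f)$ & none\\
\bottomrule
\end{tabular}
\end{table}

\head{Pairwise estimators.}
The algorithm of \cite{wu} fits each marginal as a truncated normal and then estimates each correlation from a joint exceedance frequency. Our initialization follows the same plan. The result of \cite{censored}, in our notation, is as follows.

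\begin{theorem}[Self-censoring \cite{censored}]\label{thm:prior}
Suppose that entry $i$ is revealed when it lies in a known set $S_i$, and that $\Pr(x_i\in S_i,\,x_j\in S_j)\ge\beta$ for all $i,j$, for a constant $\beta>0$. Then a polynomial-time algorithm estimates $\mathcal N(\mu^*,\Sigma^*)$ to TV distance $O(\epsilon)$ from $\tilde O(n^2f^2/(\beta\epsilon^2))$ samples.
\end{theorem}

Both methods assemble the covariance from $2\times2$ blocks. The factor $f^2$ appears when entrywise errors are converted to relative errors. They estimate the latent Gaussian, which is a stronger conclusion than ours and is impossible in our generality. For the observed law, Theorem \ref{thm:main} reduces the dependence of the running time on $f$ exponentially and removes their extra assumptions. See Table \ref{tab}.

\head{Likelihood and moment methods.}
The guarantee of \cite{jalal} also allows covariates, and it has a much better dependence on $n$ and $\epsilon$ than ours. It concerns the maximizer of a likelihood that contains high-dimensional orthant integrals. For a truncated Gaussian, where each sample is seen entirely or not at all, Daskalakis et al.\ \cite{dgtz} give an efficient affine-invariant estimator. Amemiya \cite{amemiya} used moment relations and instrumental variables for the multivariate Tobit model. These last two methods work with fully observed vectors, which in our setting can have probability $2^{-n}$ or less.

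\head{Other ReLU models.}
Liu et al.\ \cite{relumc} study the completion of a low-rank symmetric matrix from its positive entries, and analyze the objective near the planted solution. If the ReLU layer is followed by a linear layer, learning in TV is hard for statistical query algorithms \cite{cll}. Theorem \ref{thm:main} shows that the layer alone is always learnable.

\head{Borrowed tools.}
Adding Gaussian noise to separate the data used for selection from the data used for inference is known from selective inference \cite{tian} and data fission \cite{fission}. There the covariance is usually known. Here it is the unknown, and the useful fact is that \eqref{eq:stat} is affine in each of its two copies. Removing a condition number by repeated whitening also appears in private covariance estimation \cite{klsu}. Our comparison of pattern laws is a Gaussian interpolation of the type introduced by Plackett \cite{plackett}.

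\section{General self-censoring}\label{sec:general}
Now let entry $i$ be revealed exactly when it lies in a known set $S_i$ that is a union of at most $m$ intervals. An example is a sensor that reports nothing outside its working range. Let $P_\theta$ again denote the law of one observation. The loop does not use the one-sided form of $S_i$, so only the initialization has to change.

\begin{corollary}\label{cor:general}
Let $n\ge2$ and $\Sigma^*\succ0$, and assume the pair condition of Theorem \ref{thm:prior} with a constant $\beta$. Then $P_{\theta^*}$ can be learned to TV distance $\epsilon$, with probability at least $1-\delta$, from $N=\poly(n,m,1/\epsilon,\log(1/\delta))$ samples and in $\poly(N)\log(2\kappa)$ operations.
\end{corollary}

The proof is in Appendix \ref{app:cor}.

\section{Conclusions and Open Questions}\label{sec:conc}
We showed that every nondegenerate rectified Gaussian can be learned in TV distance in polynomial time, from a number of samples that does not depend on its conditioning. The result is theoretical. We have not optimized the exponents in \eqref{eq:params}, and they are far too large for practical use. The main open question is whether $\tilde O(n^2/\epsilon^2)$ samples suffice in polynomial time. Two others are whether the pair condition in Corollary \ref{cor:general} can be dropped, and whether the method extends to the model with covariates of \cite{jalal}.

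\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
By the choice of $c_0$, we have $Cn^5\le1/\eta$ for each numerical constant $C$ that occurs below. We use this repeatedly. Likewise, each failure probability of the form $\eta^{-C}e^{-c/\eta}$ is at most $\delta/10$.

The symbol $\E$ denotes expectation over a fresh pair $(x,g)$ under $\theta^*$, with everything computed by the algorithm held fixed. Given a parameter $\theta$ with $\Sigma\succeq0$, the symbol $\E_s$ denotes the same expectation under $\theta_s=(\mu_s,\Sigma_s):=(1-s)\theta^*+s\theta$. Let $p_i(u):=\Pr(u+\eta g_i\in T_i)$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:p}
\dot p_i(u)=\eta^{-1}\E\big[g_i\,\mathbf 1\{u+\eta g_i\in T_i\}\big],\qquad|\dot p_i|\le\eta^{-1},\qquad|\ddot p_i|\le\eta^{-2}.
\end{equation}

\subsection{Initialization}
\begin{definition}
Let $\gamma:=\eta^{14}$. A product of intervals $\B$ is a \emph{valid box} if
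\begin{enumerate}
\item[(B1)] it contains every $\theta$ with $\|\theta-\theta^*\|\le\eta^{20}$;
\item[(B2)] $|\mu_i|\le\gamma$ and $|\Sigma_{ii}-1|\le\gamma$ for all $\theta\in\B$ and all $i$;
\item[(B3)] $|\Sigma_{ij}-\Sigma^*_{ij}|\int_0^1\E_s|\dot p_i(x_i)\dot p_j(x_j)|\,ds\le\gamma$ for all $\theta\in\B$ with $\Sigma\succeq0$ and all $i\ne j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:init}
With probability at least $1-\delta/2$, the discarded coordinates add at most $\epsilon/4$ to the TV error, and the box \eqref{eq:box} is valid.
\end{lemma}
\begin{proof}
By the Hoeffding and Dvoretzky--Kiefer--Wolfowitz inequalities, we may assume that all empirical frequencies and marginal distribution functions in the first three batches are accurate to $\eta^{30}$. We may also assume that all dithers in the third batch have entries at most $\eta^{-1/2}$ in magnitude.

A discarded coordinate is positive with probability at most $3q_0$ under the true law, and $q_0$ under the output. These coordinates therefore add at most $\epsilon/4$ in total.

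A retained coordinate is positive with probability at least $q_0\ge\eta$. So its two empirical quantiles are revealed values. Each is a true quantile at a level within $2\eta^{30}$ of the nominal one. On $[q_0/8,q_0]$, both $z_q$ and $|dz_q/dq|$ are at most $C/q_0$. Also, $z_{q_0/4}-z_{q_0/2}\ge cq_0$. Solving the two linear equations thus gives the mean and the standard deviation with errors at most $C\eta^{30}/q_0^3\le C\eta^{27}$ times the true standard deviation. After standardizing, $|\mu_i^*|\le\eta^{20}$ and $|\Sigma_{ii}^*-1|\le\eta^{20}$.

Consider the convex family of bivariate normals with covariance at least $\eta^2I/2$. The derivatives of the density in the mean and in the covariance are constant multiples of its first and second spatial derivatives. Hence, on this family, the mass of any set is $C\eta^{-2}$-Lipschitz in the parameters, and the density at any point is $C\eta^{-4}$-Lipschitz.

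If $\|\theta-\theta^*\|\le\eta^{20}$, the first Lipschitz bound gives $|\Psi_{ij}(\Sigma_{ij})-\hat q_{ij}|\le C\eta^{18}\le\eta^{17}$. The other constraints in \eqref{eq:box} hold as well, which proves (B1). Property (B2) is immediate.

For (B3), observe that $\dot p_i(x_i)\ge0$ is the conditional density of $w_i$ at $c_i$ given $x$. So $\E_s[\dot p_i\dot p_j]$ is the density of $(w_i,w_j)$ at $(c_i,c_j)$ under $\theta_s$. By Plackett's identity \cite{plackett}, $\dot\Psi_{ij}(\rho)$ is the density at the same point of the normal that defines $\Psi_{ij}(\rho)$. The second Lipschitz bound gives $\E_s[\dot p_i\dot p_j]\le\dot\Psi_{ij}((\Sigma_s)_{ij})+C\eta^{16}$. Therefore the left side of (B3) is at most
\[
|\Psi_{ij}(\Sigma_{ij})-\Psi_{ij}(\Sigma^*_{ij})|+C\eta^{16}\le2\eta^{17}+C\eta^{16}\le\gamma.\qedhere
\]
\end{proof}

The rest of the proof uses only that $\B$ is valid and that each $S_i$ is a union of at most $m$ intervals. By (B1) and (B2), the standardized covariance satisfies $\Sigma^*\succeq I/(2\kappa)$.

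\subsection{The fill-in map and the moment identity}
For $R\succ0$ and $W=R^2$, let $\Pi_\Omega:=RI_\Omega W_\Omega^{-1}I_\Omega'R$. This is the orthogonal projection onto the span of $\{Re_i:i\in\Omega\}$, and $L_\Omega=\Pi_\Omega R^{-1}$. The matrix $RI_\Omega W_\Omega^{-1/2}$ has orthonormal columns. So, for a vector $v$ and a symmetric matrix $\Delta$,
\begin{equation}\label{eq:iso}
\|L_\Omega v\|=\|W_\Omega^{-1/2}v_\Omega\|,\qquad
\|L_\Omega\Delta L_\Omega'\|_F=\|W_\Omega^{-1/2}\Delta_\Omega W_\Omega^{-1/2}\|_F .
\end{equation}
The projections $\Pi_{\Omega\setminus j}$ and $\Pi_\Omega$ are nested, and $L_\Omega'Re_j=e_j$ for $j\in\Omega$. Hence, for $j\in\Omega$,
\begin{equation}\label{eq:col}
\max\big\{\|L_{\Omega\setminus j}\Delta e_j\|,\ \|(L_\Omega-L_{\Omega\setminus j})\Delta e_j\|\big\}\le\|L_\Omega\Delta e_j\|\le\sqrt{W_{jj}}\,\|L_\Omega\Delta L_\Omega'\|_F .
\end{equation}

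\begin{lemma}\label{lem:identity}
For every $R\succ0$ and all $\theta,\tilde\theta$,
\[
\E L_\Omega\xi_{\theta^*}=0,\qquad\E M(\theta^*,\tilde\theta)=0,\qquad\E M(\theta,\theta^*)=-\E L_\Omega(\Sigma-\Sigma^*)L_\Omega'.
\]
\end{lemma}
\begin{proof}
The vectors $\xi_\theta,\xi_{\tilde\theta},w$ are jointly Gaussian, and $\Cov(\xi_\theta,\xi_{\tilde\theta})=\Sigma^*+\Sigma\tilde\Sigma/\eta^2$. The vector $\xi_{\theta^*}$ has mean zero, and $\Cov(\xi_{\theta^*},w)=\Sigma^*-\Sigma^*=0$. Thus $\E[\xi_{\theta^*}\mid w]=0$, and conditioning on $w$ does not change any covariance that involves $\xi_{\theta^*}$. So, if either $\theta$ or $\tilde\theta$ equals $\theta^*$,
\[
\E\big[\xi_\theta\xi_{\tilde\theta}'\mid w\big]-\Sigma-\Sigma\tilde\Sigma/\eta^2=\Sigma^*-\Sigma .
\]
All three claims follow because $L_\Omega$ is a function of $w$.
\end{proof}

\subsection{One batch serves all scales}
Let $R\succ0$ satisfy $R^2\succeq\Sigma^*$. Call $\theta$ \emph{admissible} for $R$ if $0\preceq\Sigma\preceq R^2$, $\|\Sigma\|\le2n$ and $\|R^{-1}(\mu-\mu^*)\|\le2$. The true parameter is admissible. Write $x=\mu^*+(\Sigma^*)^{1/2}z$ and $u:=(1,z',g')'$. For admissible $\theta$,
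\begin{equation}\label{eq:K}
R^{-1}\xi_\theta=K_\theta u,\qquad K_\theta:=R^{-1}\big[\,\mu^*-\mu,\ \ (\Sigma^*)^{1/2},\ \ -\Sigma/\eta\,\big],\qquad\|K_\theta\|\le2\sqrt n/\eta .
\end{equation}
Here we used $\|R^{-1}\Sigma\|\le\|\Sigma\|^{1/2}\le\sqrt{2n}$. This bound does not involve $\kappa$.

\begin{lemma}\label{lem:unif}
With probability at least $1-\delta/2$, the following hold for the fourth batch. All dithers have entries at most $\eta^{-1/2}$ in magnitude, and $\Eh u_i^2\le2$ for all $i$. Moreover, for all $R\succ0$ with $R^2\succeq\Sigma^*$ and all $\theta,\tilde\theta$ admissible for $R$,
\[
\|(\Eh-\E)L_\Omega\xi_\theta\|\le\tau/2,\qquad\|(\Eh-\E)M(\theta,\tilde\theta)\|_F\le\tau/2 .
\]
\end{lemma}
\begin{proof}
The first two claims follow from Gaussian and chi-square tail bounds. By \eqref{eq:K}, $L_\Omega\xi_\theta=\Pi_\Omega\Pi_\Omega K_\theta u$ and
\[
M(\theta,\tilde\theta)=\Pi_\Omega\big(K_\theta uu'K_{\tilde\theta}'-G\big)\Pi_\Omega,\qquad G:=R^{-1}(\Sigma+\Sigma\tilde\Sigma/\eta^2)R^{-1},\qquad\|G\|\le3n/\eta^2 .
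\]
The first entry of $u$ is $1$. So each entry of either statistic is a linear combination of the variables
\begin{equation}\label{eq:basic}
(\Pi_\Omega)_{a_1a_2}(\Pi_\Omega)_{a_3a_4}\,u_iu_j .
\end{equation}
The coefficients do not depend on the sample, and their magnitudes sum to at most $15n^4/\eta^2\le\eta^{-3}$. Since $n\eta^{-3}\eta^{30}\le\tau/2$, it suffices to show that all averages of \eqref{eq:basic} are within $\eta^{30}$ of their expectations, uniformly in $R$.

We use Warren's bound in the form given in \cite{gj}: $J\ge p$ polynomials of degree at most $D$ in $p$ real variables take at most $(8eDJ/p)^p$ sign vectors in $\{-,0,+\}^J$. Each entry of each $\Pi_\Omega$ lies in $[-1,1]$. It is a ratio of two polynomials of degree at most $2n$ in the entries of $R$, with positive denominator $\det W_\Omega$. Compare every such entry with every point of a grid on $[-1,1]$ of spacing at most $\eta^{30}/12$. The comparisons are the signs of at most $C2^nn^2\eta^{-30}$ polynomials. So the logarithm of the number of possible outcomes is at most $Cn^2(n+\log(1/\eta))\le1/\eta$.

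Choose one representative $R$ for each outcome. Every $R$ then has a representative whose projections agree with its own to within $\eta^{30}/12$, in all entries and for all $\Omega$.

The variables \eqref{eq:basic} have sub-exponential norm at most $C$. By Bernstein's inequality, each average deviates by more than $\eta^{30}/2$ with probability at most $2e^{-c\alpha\eta^{60}}\le2e^{-c/\eta^2}$. Take a union bound over the indices and the representatives. Passing from a representative to $R$ adds at most $(\eta^{30}/6)(\Eh|u_iu_j|+\E|u_iu_j|)\le\eta^{30}/2$.
\end{proof}

From now on we assume the conclusions of Lemma \ref{lem:unif}. In particular, the algorithm computes every pattern correctly.

\subsection{The loop stops}
\begin{lemma}\label{lem:env}
Suppose that $\theta^*\in\El$ and that every probe lies in $\B$ and has $\Sigma\succeq0$. Then:
\begin{enumerate}
\item $\theta^*$ is an affine combination of the probes, with coefficients whose magnitudes sum to at most $4k^2$;
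\item $\Sigma^*\preceq4k^2\bar\Sigma\preceq W$, $\|R^{-1}(\bar\mu-\mu^*)\|\le1$, and $W_{jj}\le9k^2$ for all $j$;
\item the probes and $\bar\theta$ are admissible for $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\theta^*=\bar\theta+2k\sum_lt_l(b_l,D_l)$ with $\|t\|\le1$. The center is the average of two opposite probes, and $2(b_l,D_l)$ is the difference of two probes. This gives the first claim, since $1+2k^{3/2}\le4k^2$.

From $\bar\Sigma\pm D_l\succeq0$ we get $\Sigma^*\preceq(1+2k^{3/2})\bar\Sigma$. By Cauchy--Schwarz, $(\mu^*-\bar\mu)(\mu^*-\bar\mu)'\preceq4k^2\sum_lb_lb_l'\preceq W$. By (B2), the entries of each $b_l$ are at most $\gamma$ in magnitude, so $W_{jj}\le4k^2(1+\gamma+k\gamma^2)\le9k^2$. This proves the second claim.

Finally, a probe or the center has $0\preceq\Sigma\preceq2\bar\Sigma\preceq W$ and $\|\Sigma\|\le\tr\Sigma\le2n$. Since $\|R^{-1}b_l\|\le1$, it also has $\|R^{-1}(\mu-\mu^*)\|\le2$.
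\end{proof}

\begin{lemma}\label{lem:stop}
The ball of radius $r_0:=\eta^{30}/\kappa$ around $\theta^*$ always lies in $\El$. The loop stops after at most $Cn^4\log(\kappa/\eta)$ passes.
\end{lemma}
\begin{proof}
The ball lies in the initial ellipsoid by (B1) and (B2). Suppose that it lies in the current one. We show that each of its points $\vartheta=\theta^*+(v,\Delta)$ satisfies every constraint that can be used for the update.

It lies in $\B$ by (B1). Its covariance is positive definite because $r_0<1/(2\kappa)$. If the tests \eqref{eq:test} are reached, then Lemma \ref{lem:env} applies. By Lemmas \ref{lem:identity} and \ref{lem:unif}, $\theta^*$ satisfies them with $\tau/2$ in place of $\tau$. Also, $\|L_\Omega\|^2\le\|W^{-1}\|\le2\kappa$, and
\[
\xi_\vartheta-\xi_{\theta^*}=-(v+\Delta g/\eta),\qquad
M(\vartheta,\tilde\theta)-M(\theta^*,\tilde\theta)=-L_\Omega\big((v+\Delta g/\eta)\xi_{\tilde\theta}'+\Delta+\Delta\tilde\Sigma/\eta^2\big)L_\Omega'.
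\]
By \eqref{eq:K} and $\Eh\|u\|^2\le5n$, replacing $\theta^*$ with $\vartheta$ changes each norm in \eqref{eq:test} by at most $C\kappa r_0n^{3/2}/\eta^2\le\tau/2$. So $\vartheta$ passes, and the update retains the ball.

Each update multiplies the volume by at most $e^{-c/k}$. The volume cannot fall below $(r_0/3n)^k$ times its initial value. So there are at most $Ck^2\log(3n/r_0)$ updates.
\end{proof}

\subsection{Accuracy on the patterns that occur}
From now on, $\bar\theta$, $b_l$, $W$ and $L_\Omega$ are those of the final pass. Define $\psi(\Omega)\ge0$ by
\[
\psi(\Omega)^2:=\|L_\Omega(\bar\Sigma-\Sigma^*)L_\Omega'\|_F^2+\|L_\Omega(\bar\mu-\mu^*)\|^2+\sum_l\|L_\Omega b_l\|^2 .
\]

\begin{lemma}\label{lem:psi}
We have $\psi(\Omega)^2\le3n$ for every $\Omega$, and $\E\psi(\Omega)^2\le\eta^{10}$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:env} and \eqref{eq:W}, the three terms of $\psi^2$ are at most $n$, $1$ and $n$.

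Let $\theta$ be a probe or the center, and write $\theta-\theta^*=(v,\Delta)$. It passes \eqref{eq:test}; for the center this follows by convexity. By Lemma \ref{lem:unif}, $\|\E L_\Omega\xi_\theta\|\le2\tau$, and $\|\E M(\theta,\tilde\theta)\|_F\le2\tau$ for every probe $\tilde\theta$. Since $M$ is affine in its second argument, Lemmas \ref{lem:identity} and \ref{lem:env} give
\[
\|\E L_\Omega\Delta L_\Omega'\|_F=\|\E M(\theta,\theta^*)\|_F\le8k^2\tau .
\]
Let $X:=R^{-1}\Delta R^{-1}$. Then $\|X\|\le1$ and $L_\Omega\Delta L_\Omega'=\Pi_\Omega X\Pi_\Omega$. Therefore
\begin{equation}\label{eq:cov}
\E\|L_\Omega\Delta L_\Omega'\|_F^2=\tr\big(X\,\E L_\Omega\Delta L_\Omega'\big)\le8\sqrt n\,k^2\tau\le\tau/\eta .
\end{equation}

We turn to the mean. We have $\xi_\theta=\xi_{\theta^*}-v-\Delta g/\eta$. So Lemma \ref{lem:identity} gives $\E L_\Omega v=-\E L_\Omega\xi_\theta-\eta^{-1}\E L_\Omega\Delta g$. The set $\Omega\setminus j$ is independent of $g_j$. Hence
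\[
\E L_\Omega\Delta g=\sum_j\E\big[g_j\,\mathbf 1\{j\in\Omega\}\,(L_\Omega-L_{\Omega\setminus j})\Delta e_j\big].
\]
By \eqref{eq:col}, \eqref{eq:cov} and Cauchy--Schwarz, this has norm at most $3kn\sqrt{\tau/\eta}$. Since $\|R^{-1}v\|\le2$,
\begin{equation}\label{eq:mean}
\E\|L_\Omega v\|^2=(R^{-1}v)'\,\E L_\Omega v\le4\tau+6kn\sqrt\tau\,\eta^{-3/2}\le10kn\sqrt\tau\,\eta^{-3/2}.
\end{equation}
Each $b_l$ is half the difference of the vectors $v$ of two opposite probes, so $\E\|L_\Omega b_l\|^2$ obeys the same bound. Summing,
\[
\E\psi^2\le\tau/\eta+10(k+1)kn\sqrt\tau\,\eta^{-3/2}\le\sqrt\tau\,\eta^{-3}=\eta^{10}.\qedhere
\]
\end{proof}

\subsection{From patterns to total variation}
Let $Q_\theta$ denote the law of $(\Omega,x_\Omega)$ under $\theta$.

\begin{lemma}\label{lem:tv}
$\TV(Q_{\bar\theta},Q_{\theta^*})\le2\eta$.
\end{lemma}
\begin{proof}
Write $\bar\theta-\theta^*=(v,\Delta)$ and let $\theta_s$ be the segment from $\theta^*$ to $\bar\theta$. It lies in $\B$, and $\Sigma_s\succ0$. For a bounded smooth $F$ with bounded first and second derivatives,
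\begin{equation}\label{eq:heat}
\frac d{ds}\E_sF(x)=\E_s\D F(x),\qquad\D F:=v'\nabla F+\tfrac12\tr(\Delta\nabla^2F).
\end{equation}

\emph{Step 1: the pattern law hardly changes along the segment.}
For a set $U$, let $\pi_U(x):=\Pr(\Omega=U\mid x)=\prod_{i\in U}p_i(x_i)\prod_{i\notin U}(1-p_i(x_i))$. The product form gives, for $i\ne j$,
\[
\sum_U|\partial_i\pi_U|=2|\dot p_i|,\qquad\sum_U|\partial_i^2\pi_U|=2|\ddot p_i|,\qquad\sum_U|\partial_i\partial_j\pi_U|=4|\dot p_i\dot p_j|.
\]
Let $A(s):=\sum_U\E_s|\D\pi_U|$. By \eqref{eq:p}, (B2) and (B3),
\[
\int_0^1A(s)\,ds\le\frac{4n\gamma}\eta+\frac{2n\gamma}{\eta^2}+2n^2\gamma\le\eta^{11}.
\]
Apply \eqref{eq:heat} to $F=\sum_U\psi(U)^2\pi_U$ and use Lemma \ref{lem:psi}. For every $s\in[0,1]$,
\begin{equation}\label{eq:psis}
\E_s\psi(\Omega)^2\le\eta^{10}+3n\eta^{11}\le2\eta^{10}.
\end{equation}

\emph{Step 2: good patterns.}
Call $U$ good if $\psi(U)\le1/(16k^2)$. By Markov's inequality, $\Omega$ is good under $\theta^*$ except with probability $256k^4\eta^{10}\le\eta^8$. We have
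\[
\Sigma_s=\frac W{4k^2}-\sum_lb_lb_l'-(1-s)\Delta .
\]
So, for good $U$, \eqref{eq:iso} gives $(\Sigma_s)_U\succeq\big(\frac1{4k^2}-\psi(U)^2-\psi(U)\big)W_U\succeq W_U/(8k^2)$.

Under $\theta_s$, the law of $x$ given $w$ is Gaussian with some mean $\nu$ and with covariance $V=\eta^2\Sigma_s(\Sigma_s+\eta^2I)^{-1}$. This satisfies $\eta^2\Sigma_s/(3n)\preceq V\preceq\eta^2I$. Hence
\begin{equation}\label{eq:V}
V_U\succeq\eta^3W_U\qquad\text{for every good }U .
\end{equation}

\emph{Step 3: integration by parts.}
Let $h$ be a smooth function of $x_U$ with bounded derivatives and $|h|\le1$. Let $a\in\R^n$ and put $\tilde a:=VI_UV_U^{-1}a_U$. Then $\tilde a_U=a_U$, so $a'\nabla h=\tilde a'\nabla h$. By Cauchy--Schwarz, $|\tilde a_j|\le\eta\|V_U^{-1/2}a_U\|$. Given $w$, we have $g_j=(w_j-x_j)/\eta$. Gaussian integration by parts in the direction $\tilde a$ gives
\[
\E_s[g_j\,a'\nabla h\mid w]=\E_s\big[h\cdot\big(g_j\,a_U'V_U^{-1}(x-\nu)_U+\tilde a_j/\eta\big)\,\big|\,w\big].
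\]
Consequently,
\begin{equation}\label{eq:ibp1}
\big|\E_s[g_j\,a'\nabla h\mid w]\big|\le\|V_U^{-1/2}a_U\|\,\big(1+\E_s[g_j^2\mid w]^{1/2}\big).
\end{equation}
Similarly, let $\zeta:=V_U^{-1/2}(x-\nu)_U$, which is standard normal given $w$, and let $Y:=V_U^{-1/2}\Delta_UV_U^{-1/2}$. Integration by parts gives
\[
\E_s[\D h\mid w]=\E_s\big[h\cdot\big(v_U'V_U^{-1/2}\zeta+\tfrac12(\zeta'Y\zeta-\tr Y)\big)\,\big|\,w\big].
\]
For good $U$, by \eqref{eq:iso} and \eqref{eq:V}, it follows that
\begin{equation}\label{eq:ibp2}
\big|\E_s[\D h\mid w]\big|\le\|V_U^{-1/2}v_U\|+\|Y\|_F\le2\eta^{-3}\psi(U).
\end{equation}

\emph{Step 4: test functions.}
For each good $U$, take a function $h_U$ of $x_U$ as in Step 3. Set $h_U:=0$ for all other $U$. Let $F:=\sum_U\pi_Uh_U$, so that $\E_sF(x)=\E_sh_\Omega(x_\Omega)$. By \eqref{eq:heat} and the product rule,
\[
\frac d{ds}\E_sF=\sum_U\E_s[h_U\,\D\pi_U]+\sum_U\E_s[\pi_U\,\D h_U]+\sum_j\sum_U\E_s\big[\partial_j\pi_U\,(\Delta e_j)'\nabla h_U\big].
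\]
The first sum has magnitude at most $A(s)$. The second equals $\E_s[\D h_\Omega]$. Since $\Omega$ is a function of $w$, \eqref{eq:ibp2} bounds its magnitude by $2\eta^{-3}\E_s\psi(\Omega)$.

In the third sum, pair each $U$ that contains $j$ with $U\setminus j$. By the formula for $\dot p_j$ in \eqref{eq:p} and the independence of the entries of $g$, the $j$-th term equals
\[
\eta^{-1}\E_s\big[g_j\,\mathbf 1\{j\in\Omega\}\,(\Delta e_j)'(\nabla h_\Omega-\nabla h_{\Omega\setminus j})\big].
\]
Only patterns that contain $j$ contribute. Suppose that $j\in\Omega$ and $U\in\{\Omega,\Omega\setminus j\}$. If $U$ is not good, then $h_U=0$. If it is good, then \eqref{eq:V}, \eqref{eq:iso} and \eqref{eq:col} give
\[
\|V_U^{-1/2}(\Delta e_j)_U\|\le\eta^{-3/2}\|L_U\Delta e_j\|\le3k\eta^{-3/2}\psi(\Omega).
\]
By \eqref{eq:ibp1} and Cauchy--Schwarz, the third sum has magnitude at most $12nk\eta^{-5/2}(\E_s\psi^2)^{1/2}$. Combining the three bounds with \eqref{eq:psis},
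\[
\Big|\frac d{ds}\E_sF\Big|\le A(s)+\eta^{-4}(\E_s\psi^2)^{1/2}\le A(s)+\sqrt2\,\eta .
\]
Integrating over $s$ gives $|\E_1F-\E_0F|\le\eta^{11}+\sqrt2\,\eta$.

The indicator of any event within the good patterns can be approximated by such functions $h_U$ in $L^1(Q_{\bar\theta}+Q_{\theta^*})$. So the same bound holds for these events. By Step 2, every event $E$ therefore satisfies $Q_{\theta^*}(E)-Q_{\bar\theta}(E)\le\eta^8+\eta^{11}+\sqrt2\,\eta\le2\eta$.
\end{proof}

\subsection{Completing the proof}
Identify an observation with the pair formed by its revealed set and its revealed values. The revealed set equals $\Omega$ unless, for some $i$, either $|g_i|>\eta^{-1/2}$, or $x_i$ lies in $S_i$ within $2\sqrt\eta$ of an endpoint. Under both $\theta^*$ and $\bar\theta$, each $x_i$ has density at most $1/2$, by (B2). So, for both parameters,
\[
\TV(P_\theta,Q_\theta)\le n\big(2e^{-1/(2\eta)}+2m\sqrt\eta\big)\le\epsilon/8 .
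\]
With Lemma \ref{lem:tv}, this gives $\TV(P_{\bar\theta},P_{\theta^*})\le\epsilon/4+2\eta\le\epsilon/2$ on the retained coordinates. Undoing the standardization does not change TV. By Lemma \ref{lem:init}, the discarded coordinates add at most $\epsilon/4$. Positive definiteness follows from Lemma \ref{lem:env}, and the number of passes from Lemma \ref{lem:stop}. The events of Lemmas \ref{lem:init} and \ref{lem:unif} hold together with probability at least $1-\delta$. This proves Theorem \ref{thm:main}.

\section{Proofs of Corollaries \ref{cor:lowrank} and \ref{cor:general}}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:lowrank}]
For each sample, draw an independent $z\sim\mathcal N(0,I)$. Replace each positive entry $y_i$ with $\max(y_i+\sigma z_i,0)$, and leave the zeros unchanged. The result equals $\max(x+\sigma z,0)$ unless $x_i\le0<x_i+\sigma z_i$ for some $i$. For one entry this has probability at most $\sigma/s_{\min}$. So, with probability at least $1-\delta$, the modified data coincide with $N$ independent samples from $P_{(\mu^*,\Sigma^*+\sigma^2I)}$. This model has $\kappa\le1+s_{\max}^2/\sigma^2$. Apply Theorem \ref{thm:main}.
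\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:general}]
It suffices to produce a standardization and a valid box. We use the following result of \cite{dgtz} in dimension two. Suppose we have samples of $\mathcal N(\mu,\Sigma)$ conditioned on a known set whose mass is at least a constant. Then a polynomial-time algorithm uses $\tilde O(1/\lambda^2)$ samples and, with probability at least $0.99$, returns estimates with
\[
\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le\lambda,\qquad\|I-\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}\|_F\le\lambda .
\]
These bounds imply $|\hat\mu_i-\mu_i|\le\lambda\Sigma_{ii}^{1/2}$ and $|\hat\Sigma_{ij}-\Sigma_{ij}|\le\lambda(\Sigma_{ii}\Sigma_{jj})^{1/2}$.

Apply this with $\lambda=c\eta^{20}$ to each pair $i\ne j$, using the samples in which both entries are revealed. Take entrywise medians over $C\log(n/\delta)$ independent runs. With probability at least $1-\delta/2$, all entries of $\theta^*$ are then estimated to the stated accuracy. Standardize using the estimated means and variances. After this, each estimate is within $\eta^{20}$ of the corresponding entry of $\theta^*$.

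Let $\B$ consist of the parameters whose entries are all within $2\eta^{20}$ of the estimates. Then (B1) and (B2) hold. By \eqref{eq:p}, the left side of (B3) is at most $3\eta^{20}\eta^{-2}\le\gamma$. So $\B$ is valid, and the rest of Appendix \ref{app:main} applies to a fresh batch of $\alpha$ samples.
\end{proof}

\end{document}
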